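# The exact price of unknown eigenfunctions in fair functional classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Xue, Lin and Yu (2025) bounded the excess risk of fairness-constrained classification for Gaussian processes with unknown eigenfunctions. We determine how far their bounds can be improved, including the leading constant. Suppose that the eigenvalues decay as $j^{-\alpha}$ and the coefficients of the mean difference as $j^{-\beta}$. The minimax rate is $N^{-(2\beta-\alpha-1)/(2\beta-\alpha)}$ for all $\beta>(\alpha+1)/2$, but the minimax constant jumps at $\beta=(\alpha+2)/2$. Above this value, the constant is that of nonlinear estimation of a bounded normal mean. Below it, no classifier improves on linear shrinkage, because the relevant eigenfunctions can be rotated without detection. The jump disappears when the eigenfunctions are known, and so does an explicit inflation of the noise level. The same value of $\beta$ decides whether a high-probability fairness guarantee has a first-order cost, and we find that cost exactly.

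## 1 Introduction

Many classifiers for functional data are built on estimated principal components (e.g. Delaigle and Hall, 2012). Their analysis usually follows Hall and Horowitz (2007): the eigenvalues are assumed to be well spaced, and each coefficient of the signal in the eigenbasis is bounded. Since that basis is unknown, it is natural to ask how much of this information a classifier can use.

For finite-dimensional features, classification under group fairness has a developed minimax theory. Zeng, Cheng and Dobriban (2024) introduce a fairness-aware excess risk and find its rate. Hou and Zhang (2024) exhibit a cost of order $N^{-1/2}$ for meeting the constraint with high probability. These results hold up to unspecified factors.

The closest work is Hu et al. (2025), which treats homoscedastic Gaussian processes with all parameters unknown. Under disparity of opportunity, their Corollary 6 bounds the fairness-aware excess risk by
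$$N^{-\frac{2\beta-\alpha-1}{2\alpha+2}}\ \text{ if }\beta<\tfrac{3\alpha+2}{2},\qquad N^{-\frac{2\beta-\alpha-1}{2\beta-\alpha}}\ \text{ otherwise},$$
and the ordinary excess risk by an additional $N^{-1/2}$. No lower bound is given. The second exponent is the one obtained, with a logarithmic factor, by Wang et al. (2021) for known eigenfunctions and no fairness constraint.

Rates alone cannot reveal the cost of the unknown basis here, so we turn to constants. In a known basis, coordinatewise bounds define a hyperrectangle, over which nonlinear estimators beat linear ones by a constant factor (Donoho, Liu and MacGibbon, 1990). For functional regression over ellipsoids, Meister (2011) gives conditions under which an unknown design distribution leaves the sharp constant unchanged. On the other hand, Wahl (2022) shows that the $j$th eigenfunction cannot be estimated consistently once $j\gtrsim\sqrt N$. We are not aware of an earlier result in which this barrier changes a minimax constant for prediction.

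### 1.1 List of contributions

Firstly, we find the exact asymptotic minimax risk for every $\beta\ne(\alpha+2)/2$, every tolerance and all three disparity measures of Hu et al. (Theorem 1). The lower bound covers all randomised classifiers. The upper bound improves theirs polynomially when $\beta<(3\alpha+2)/2$.

Secondly, we show that unknown eigenfunctions have two separate costs. They always inflate the noise level. When $\beta<(\alpha+2)/2$, they also remove the entire advantage of nonlinear estimation, despite the spacing of the eigenvalues.

Finally, we find the leading term of the ordinary excess risk among classifiers that are fair with high probability (Theorem 4).

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\ell=\log N$. The Euclidean norm is $|\cdot|$, the $L^2$ or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$ or on the distribution, unless it has been fixed.

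## 2 Fair Bayes optimal classifier

### 2.1 Problem setup

We observe $N$ independent copies of $(X,A,Y)\sim P$, with feature $X\in L^2([0,1])$, sensitive attribute $A\in\{0,1\}$ and label $Y\in\{0,1\}$. Let $\pi_{a,y}=\mathbb P(A=a,Y=y)$ and $\pi_a=\pi_{a,0}+\pi_{a,1}$. Given $(A,Y)=(a,y)$, the feature has law $P_{a,y}=\mathcal{GP}(\mu_{a,y},K_a)$. The operator $K_a$ has eigenvalues $\lambda_{a,j}>0$ and an orthonormal eigenbasis $\phi_{a,j}$. Put
$$\theta_{a,j}=\frac{\langle\mu_{a,1}-\mu_{a,0},\phi_{a,j}\rangle}{\lambda_{a,j}^{1/2}},\qquad \Delta_a^2=\sum_j\theta_{a,j}^2,\qquad S_a(x)=\sum_j\frac{\theta_{a,j}\langle x-\mu_{a,0},\phi_{a,j}\rangle}{\Delta_a\lambda_{a,j}^{1/2}}.$$
Under $P_{a,y}$ we have $S_a\sim N(y\Delta_a,1)$.

A classifier $f(x,a)\in[0,1]$ gives the probability of predicting $1$. Its misclassification error is $R(f)$ and its disparity is
$$\mathrm D(f)=\sum_{a,y}b_{a,y}\int f(x,a)\,\mathrm dP_{a,y}(x).$$
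We consider three choices of $b_{a,y}$:

- disparity of opportunity (DO), with $b_{a,y}=(2a-1)y$;
- predictive disparity (PD), with $b_{a,y}=(2a-1)(1-y)$;
- demographic disparity (DD), with $b_{a,y}=(2a-1)\pi_{a,y}/\pi_a$.

Fix one of them and a tolerance $\delta\ge0$. For $\tau$ such that the following weights are positive, define
$$w_{a,0}=\pi_{a,0}+\tau b_{a,0},\qquad w_{a,1}=\pi_{a,1}-\tau b_{a,1},\qquad t_a=\frac{\Delta_a}2+\frac1{\Delta_a}\log\frac{w_{a,0}}{w_{a,1}}.$$
The rule $\mathbb 1\{S_a>t_a\}$ has disparity $\mathsf D(\pi,\Delta,t)=\sum_{a,y}b_{a,y}\Phi(y\Delta_a-t_a)$. Let $\tau^\star$ be the $\tau$ of least modulus for which $|\mathsf D|\le\delta$. By Theorem 2 of Hu et al. (2025), the corresponding rule $f^\star$ minimises $R$ subject to $|\mathrm D|\le\delta$. From now on, $w_{a,y}$ and $t_a=t_a(\pi,\Delta,\delta)$ are evaluated at $\tau^\star$.

The fairness-aware excess risk of their Definition 5 is
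$$d_E(f)=R(f)-R(f^\star)+\tau^\star\{\mathrm D(f)-\mathrm D(f^\star)\}=d_0(f)+d_1(f),\tag{1}$$
where
$$d_a(f)=w_{a,0}\int|f-f^\star|\,\big|e^{\Delta_a(S_a-t_a)}-1\big|\,\mathrm dP_{a,0}.$$
Since $\tau^\star\mathrm D(f^\star)=|\tau^\star|\delta$, every $f$ with $|\mathrm D(f)|\le\delta$ satisfies $R(f)-R(f^\star)\ge d_E(f)$.

### 2.2 A fair shrinkage classifier

Let $\rho(x)$ be the minimax squared error for estimating $\vartheta\in[-x,x]$ from one $N(\vartheta,1)$ observation, and let $\psi_x$ be the minimax rule. The best linear rule has maximal risk $x^2/(1+x^2)$.

Our classifier applies one of these rules to Fisher's discriminant in an estimated eigenbasis. Coordinatewise thresholding in such a basis is studied for regression by Silin and Fan (2022).

**Algorithm 1.** The inputs are $s>1/2$, $L>0$, a margin $\chi\ge0$, and a split of the data into $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $N_1,N_2,N_3$. Put $L_j=Lj^{-s}$ and $p=2\lceil N^{2/(2s+1)}\rceil$. Steps S1 and S2 are run within each group $a$.

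**S1 (basis).** Let $(\hat\lambda_j,\hat\phi_j)$ be the eigenpairs of the pooled within-class sample covariance $\hat K$ of $\mathcal D_1$. Define $Z(x)=(\hat\lambda_j^{-1/2}\langle x,\hat\phi_j\rangle)_{j\le p}$. Let $\tilde\Delta$ be the distance between the two class means of $Z$ in $\mathcal D_1$.

**S2 (direction).** In $\mathcal D_2$, let $n_y$, $\bar Z_y$ and $\hat\Sigma$ be the class sizes, class means and pooled covariance of $Z$. Put
$$\check\theta=\hat\Sigma^{-1}(\bar Z_1-\bar Z_0),\qquad\hat\epsilon^2=\frac1{n_0}+\frac1{n_1}+\frac{\tilde\Delta^2}{n_0+n_1-2},\qquad x_j=L_j/\hat\epsilon.$$
The *linear version* takes $\hat\theta_j=\check\theta_jx_j^2/(1+x_j^2)$. The *nonlinear version* takes $\hat\theta_j=\hat\epsilon\,\psi_{x_j}(\check\theta_j/\hat\epsilon)$ if $x_j\le\ell$, and $\hat\theta_j=\check\theta_j$ otherwise. Set $\hat S_a=\hat\theta^\top Z$.

**S3 (thresholds).** From $\mathcal D_3$, compute the cell frequencies $\hat\pi$, and the class means $\hat m_{a,y}$ and pooled standard deviation $\hat\varsigma_a$ of $\hat S_a$. With $\hat\Delta_a=(\hat m_{a,1}-\hat m_{a,0})/\hat\varsigma_a$ and $\hat t_a=t_a(\hat\pi,\hat\Delta,(\delta-\chi)_+)$, output
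$$\hat f(x,a)=\mathbb 1\{\hat S_a(x)>\hat m_{a,0}+\hat\varsigma_a\hat t_a\}.$$
If any quantity is undefined, output $\hat f=0$.

## 3 Theoretical properties

Fix $\alpha>1$ and $\beta>(\alpha+1)/2$. Let $\mathcal P$ be the set of distributions satisfying the following two assumptions.

**Assumption 1 (Class probabilities).** For all $a$ and $y$, $\pi_{a,y}\ge c_\pi$.

**Assumption 2 (Gaussian processes).** Paths and covariance functions are continuous, and the following hold for all $a$ and $j$.

- **a.** $c_\lambda j^{-\alpha}\le\lambda_{a,j}\le C_\lambda j^{-\alpha}$ and $\lambda_{a,j}-\lambda_{a,j+1}\ge c_gj^{-\alpha-1}$.
- **b.** $\Delta_a\ge c_\Delta$.
- **c.** $|\langle\mu_{a,1}-\mu_{a,0},\phi_{a,j}\rangle|\le C_\mu j^{-\beta}$.

These are the assumptions of Hu et al., with the spacing condition in the form of Hall and Horowitz (2007). Spacing already implies $\lambda_{a,j}\gtrsim j^{-\alpha}$; we name the constant because it enters the answer. Put
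$$s=\beta-\frac\alpha2,\qquad r=1-\frac1{2s},\qquad L=C_\mu c_\lambda^{-1/2}.$$
Then $|\theta_{a,j}|\le L_j$ and $\Delta_a\le\bar\Delta:=(\sum_jL_j^2)^{1/2}$. To exclude degenerate classes, the positive constants are taken to satisfy $c_\pi<1/4$, $2c_g\le c_\lambda<C_\lambda$ and $c_\Delta<L$.

The minimax risk involves two constants that depend only on $s$:
$$\mathfrak N_s=\int_0^\infty\rho(x^{-s})\,\mathrm dx,\qquad\mathfrak L_s=\int_0^\infty\frac{\mathrm dx}{1+x^{2s}}.$$
By Lemma 11, $\mathfrak N_s<\mathfrak L_s\le1.25\,\mathfrak N_s$. It also involves
$$\kappa_a=\frac{w_{a,0}\varphi(t_a)}{2\Delta_a},\qquad v_a^\circ=\frac1{\pi_{a,0}}+\frac1{\pi_{a,1}},\qquad v_a=v_a^\circ+\frac{\Delta_a^2}{\pi_a},$$
$$\Gamma=L^{1/s}\sum_a\kappa_av_a^r,\qquad\Gamma^\circ=L^{1/s}\sum_a\kappa_a(v_a^\circ)^r.$$
Both $\Gamma$ and $\Gamma^\circ$ are continuous functions of $(\pi,\Delta)$. Their maxima over $\mathcal P$ are denoted by $\bar\Gamma$ and $\bar\Gamma^\circ$.

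**Theorem 1 (Exact minimax risk).** *Let $\mathcal R_N=\inf_{\hat f}\sup_{P\in\mathcal P}\mathbb E\,d_E(\hat f)$. Then*
$$\lim_{N\to\infty}N^r\mathcal R_N=\begin{cases}\mathfrak L_s\bar\Gamma,&\beta<(\alpha+2)/2,\\ \mathfrak N_s\bar\Gamma,&\beta>(\alpha+2)/2.\end{cases}$$
*At $\beta=(\alpha+2)/2$, all limit points lie between these two values. If $\hat f$ may use the true eigenfunctions, the limit is $\mathfrak N_s\bar\Gamma^\circ$ for every $\beta>(\alpha+1)/2$.*

The elbow at $\beta=(3\alpha+2)/2$ in the bound of Hu et al. is therefore not intrinsic. For $\alpha=\beta=2$, their bound is $N^{-1/6}$ and the minimax risk is of order $N^{-1/2}$.

**Remark 1 (The two costs).** The noise inflation $v_a/v_a^\circ=1+\Delta_a^2\pi_{a,0}\pi_{a,1}/\pi_a^2$ is the factor that appears for Fisher's rule in fixed dimension (Efron, 1975). Here it comes from slightly tilting the leading eigenfunctions towards distant ones.

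The jump comes from mixing neighbouring eigenfunctions. The risk is determined by indices of order $J=N^{1/(2s)}$, and rotating a few neighbours there changes the covariance by a relative amount $1/J$. This is undetectable when $J\gg\sqrt N$, that is, when $s<1$. The coefficients in a block can then lie anywhere on the sphere through the corners of their cube, and linear shrinkage is optimal on large spheres.

Theorem 1 follows from the next two results and the continuity of $\Gamma$ and $\Gamma^\circ$.

**Theorem 2 (Upper bound).** *Run Algorithm 1 with $N_1=N_3=\lceil N/\ell\rceil$ and $\chi=\ell^2N^{-1/2}$. Let $\mathfrak C=\mathfrak L_s$ for the linear version. For the nonlinear version, assume $s>1$ and let $\mathfrak C=\mathfrak N_s$. Uniformly over $\mathcal P$,*
$$\mathbb E\,d_E(\hat f)\le\{\mathfrak C\,\Gamma(\pi,\Delta)+o(1)\}N^{-r}.$$
*If $\delta>0$, then also $\mathbb P\{|\mathrm D(\hat f)|>\delta\}=O(N^{-2})$. With known eigenfunctions, the constant $\mathfrak N_s\Gamma^\circ(\pi,\Delta)$ is attainable for all $s>1/2$.*

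**Theorem 3 (Lower bound).** *Fix $\pi$ satisfying Assumption 1 and $\Delta\in[c_\Delta,\bar\Delta)^2$. Let $\mathcal P'\subset\mathcal P$ consist of the distributions with these class probabilities, eigenvalues $c_\lambda j^{-\alpha}$, and signal-to-noise ratios in a fixed neighbourhood of $\Delta$. Then*
$$\liminf_{N\to\infty}N^r\inf_{\hat f}\sup_{P\in\mathcal P'}\mathbb E\,d_E(\hat f)\ge\begin{cases}\mathfrak L_s\Gamma(\pi,\Delta),&s<1,\\ \mathfrak N_s\Gamma(\pi,\Delta),&s\ge1.\end{cases}$$
*With known eigenfunctions, the lower bound $\mathfrak N_s\Gamma^\circ(\pi,\Delta)$ holds for all $s>1/2$.*

The lower bounds hold with known eigenvalues and the upper bounds with unknown ones. Ignorance of the eigenvalues thus costs nothing to first order in the worst case.

We next consider the ordinary excess risk $\mathcal E_P(\hat f)=\mathbb E\{R(\hat f)-R(f^\star)\}_+$. Call a sequence of classifiers *$\eta$-fair* if
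$$\limsup_N\ \sup_{P\in\mathcal P}\mathbb P\{|\mathrm D(\hat f)|>\delta\}\le\eta.$$
Let $q_\eta=\Phi^{-1}(1-\eta)$, $z_{a,y}=t_a-y\Delta_a$ and $g_a=\sum_yb_{a,y}z_{a,y}\varphi(z_{a,y})$. Let $h_a=(2a-1)\{\Phi(z_{a,0})-\Phi(z_{a,1})\}$ under DD, and $h_a=0$ otherwise. Define $\sigma=\sigma(\pi,\Delta)>0$ by
$$\sigma^2=\sum_{a,y}\frac{b_{a,y}^2\varphi^2(z_{a,y})}{\pi_{a,y}}+\sum_a\frac{g_a^2}{2\pi_a}+\sum_a\frac{\pi_{a,0}\pi_{a,1}h_a^2}{\pi_a^3}.\tag{2}$$

**Theorem 4 (Cost of a fairness guarantee).** *Let $\delta>0$.*

1. *Let $\beta<(\alpha+2)/2$. Every $0$-fair sequence satisfies $\liminf_N N^r\sup_{\mathcal P}\mathcal E_P(\hat f)\ge\mathfrak L_s\bar\Gamma$. The linear classifier of Theorem 2 attains this bound.*

2. *Let $\beta>(\alpha+2)/2$ and $\eta\in(0,1/2)$. At each $P$ for which the inequalities in Assumptions 1 and 2 are strict, every $\eta$-fair sequence satisfies*
$$\liminf_N\sqrt N\,\mathcal E_P(\hat f)\ge|\tau^\star|\,\sigma\,\{(1-\eta)q_\eta+\varphi(q_\eta)\}.$$
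*Algorithm 1 with $N_1=N_2=\lceil N/\ell\rceil$ and $\chi=q_\eta\sigma(\hat\pi,\hat\Delta)N^{-1/2}$ is $\eta$-fair and attains this value uniformly over $\mathcal P$.*

Below the threshold, the fairness guarantee is free to first order. Above it, the term $|\tau^\star|N^{-1/2}$ of Hu et al. is unavoidable, even pointwise.

## 4 Conclusion

Unknown eigenfunctions leave the rate of fair functional classification unchanged, but they alter the constant in two explicit ways. Two questions remain open. At $\beta=(\alpha+2)/2$, we have determined the constant in Theorem 1 only within a factor $1.25$. Algorithm 1 also uses $s$ and $L$, and we have not studied sharp adaptation to them.

# Appendices

Appendices A, B and C prove Theorems 2, 3 and 4. Appendix D collects the technical lemmas. Auxiliary notation is local to each appendix, except that Appendix C continues that of Appendix A.

## A Proofs for the upper bound

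We write w.h.p. for "with probability $1-O(N^{-2})$, uniformly over $\mathcal P$". A random vector is *negligible* if w.h.p. its squared norm is $O(N^{-r-c})$ for some $c>0$. Multiplication by a power of $\ell$ preserves negligibility. Since $(4s-2)/(2s+1)>r$,
$$N^{-1}+p^{1-2s}+(p/N)^2=O(N^{-r-c}).\tag{3}$$

We allow any $N_1,N_2,N_3\ge N/\ell$, and any margin with $\chi\le\ell^2N^{-1/2}$ w.h.p. We condition on the attributes and labels. W.h.p., each cell of $\mathcal D_i$ has size $N_i\pi_{a,y}\{1+O(\ell N^{-1/2})\}$.

Within one group we drop the index $a$, and identify $\theta$ with $\sum_k\theta_k\phi_k$. Let $\theta'$ be its truncation to $k\le p/2$. Complete the $\hat\phi_j$ to an orthonormal basis, and put
$$O_{jk}=\langle\hat\phi_j,\phi_k\rangle,\qquad M=\big((\hat\lambda_j/\lambda_k)^{1/2}O_{jk}\big)_{j,k\le p},\qquad\tilde\theta=M\theta',$$
$$Vx=K^{1/2}\sum_{j\le p}x_j\hat\lambda_j^{-1/2}\hat\phi_j\quad(x\in\mathbb R^p).$$
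Given $\hat K$, the vector $Z$ of a new curve has covariance $V^\top V$ and mean difference $V^\top\theta$. Finally, let
$$\epsilon_0^2=\frac1{n_0}+\frac1{n_1},\qquad\epsilon^2=\epsilon_0^2+\frac{\Delta^2}{n_0+n_1-2}=\frac{v_a+o(1)}{N_2},$$
$$\Omega=\mathrm{diag}\Big(\frac{\epsilon^2}{\epsilon^2+L_j^2}\Big)_{j\le p},\qquad\omega_N=\ell\sqrt{p/N}.$$

### A.1 Proof of Theorem 2

**Step 1: the direction.** For the linear version, let $\theta^\sharp=\tilde\theta$. For the nonlinear version, let $\theta^\sharp$ be the projection of $\tilde\theta$ on $\prod_{j\le p}[-L_j,L_j]$. By Lemmas 6 and 7, $\check\theta-\theta^\sharp-\hat\epsilon G$ is negligible, where $G\sim N(0,I_p)$ is independent of $\mathcal D_1$.

Let $\theta^\dagger$ be the result of applying the shrinkage rule to $\theta^\sharp+\hat\epsilon G$. Both rules are $\ell^2$-Lipschitz by Lemma 11, so $\hat\theta-\theta^\dagger$ is negligible. The following conditional bounds hold w.h.p.

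In the linear case, Lemma 6(i) and (iii) give $|\Omega\tilde\theta|\le\{1+o(1)\}|\Omega\theta'|+o(N^{-r/2})$. Replacing $\epsilon$ by $\hat\epsilon$ multiplies each $\Omega_{jj}$ and $1-\Omega_{jj}$ by $1+o(1)$. Hence
$$\mathbb E(|\theta^\dagger-\theta^\sharp|^2\mid\mathcal D_1)\le\{1+o(1)\}\sum_{j\le p}\{\epsilon^2(1-\Omega_{jj})^2+\Omega_{jj}^2L_j^2\}+o(N^{-r}).$$
The $j$th summand equals $\epsilon^2L_j^2/(\epsilon^2+L_j^2)$.

In the nonlinear case, the same expectation is at most $\hat\epsilon^2\sum_j\rho(x_j)+\hat\epsilon^2\#\{j:x_j>\ell\}$. The count is $o(\epsilon^{-1/s})$.

In both cases the summands decrease in $j$. Comparison with an integral gives the bound $\{1+o(1)\}\mathfrak CL^{1/s}\epsilon^{2r}$. Also, $|\theta^\dagger-\theta^\sharp|$ is an $\ell^2\hat\epsilon$-Lipschitz function of $G$, so it is $o(1)$ w.h.p. by Gaussian concentration. By Lemma 6(i) and (ii), there is therefore an event $\mathcal G$ holding w.h.p. on which $\|V\hat\theta-\theta\|=o(1)$, and
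$$\mathbb E\{\|V\hat\theta-\theta\|^2\mathbb 1_{\mathcal G}\}\le\{1+o(1)\}\,\mathfrak CL^{1/s}(v_a/N_2)^r.\tag{4}$$

**Step 2: the thresholds.** Given $\mathcal D_1\cup\mathcal D_2$, the score $\hat S_a$ is Gaussian in both classes, with standardised mean difference $\Delta_a'=\langle V\hat\theta,\theta\rangle/\|V\hat\theta\|$. Since $\|V\hat\theta-\theta\|^2\ge2\|V\hat\theta\|(\Delta_a-\Delta'_a)$, on $\mathcal G$ we have
$$0\le\Delta_a-\Delta_a'\le\{1+o(1)\}\|V\hat\theta-\theta\|^2/(2\Delta_a).\tag{5}$$

Let $t_a'$ be the cut-off of $\hat f$ when $\hat S_a$ is standardised under $P_{a,0}$. Univariate concentration gives, w.h.p.,
$$|\hat\pi-\pi|+|\hat\Delta-\Delta'|+|t'-\hat t|\lesssim\ell N^{-1/2}.$$
Thus $\mathrm D(\hat f)=\mathsf D(\pi,\Delta',t')$ is within $O(\ell N^{-1/2})$ of $\hat{\mathsf D}:=\mathsf D(\hat\pi,\hat\Delta,\hat t)$. As $|\hat{\mathsf D}|\le(\delta-\chi)_+$, the fairness claim follows.

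Put $\varrho=|\Delta-\Delta'|+\ell^2N^{-1/2}$, and let $\hat\tau$ be the multiplier defining $\hat t$. Lemma 10 gives
$$|\hat\tau-\tau^\star|+|t'-t|\lesssim\varrho.\tag{6}$$
With $Q_a(x,u)=w_{a,0}\Phi(-u)+w_{a,1}\Phi(u-x)$, we have $d_a(\hat f)=Q_a(\Delta'_a,t'_a)-Q_a(\Delta_a,t_a)$. The definition of $t_a$ gives $w_{a,1}\varphi(t_a-\Delta_a)=w_{a,0}\varphi(t_a)$. The gradient of $Q_a$ at $(\Delta_a,t_a)$ is therefore $(-w_{a,0}\varphi(t_a),0)$, and
$$d_a(\hat f)=w_{a,0}\varphi(t_a)(\Delta_a-\Delta_a')+O(\varrho^2).$$
Since $d_E$ is bounded, the exceptional events contribute $O(N^{-2})$. By (4) and (5),
$$\mathbb E\,d_E(\hat f)\le\{\mathfrak C\,\Gamma+o(1)\}N_2^{-r}.\tag{7}$$
In Theorem 2, $N_2/N\to1$, which proves the risk bound.

**Step 3: known eigenfunctions.** Use the nonlinear version with
$$\hat\phi_j=\phi_j,\qquad\hat\lambda_j=\langle\phi_j,\hat K\phi_j\rangle,\qquad\check\theta=\bar Z_1-\bar Z_0,\qquad\hat\epsilon=\epsilon_0.$$
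Then $V$ is diagonal, with entries $1+O(\ell N^{-1/2})$ w.h.p., and $\check\theta_j=V_{jj}(\theta_j+\epsilon_0G_j)$. With $\theta^\sharp=(\theta_j)_{j\le p}$, both $\check\theta-\theta^\sharp-\epsilon_0G$ and $V\theta^\sharp-\theta$ are negligible. Steps 1 and 2 now apply for all $s>1/2$, with $v_a^\circ$ in place of $v_a$. ∎

### A.2 Control of the empirical eigenfunctions

The next lemma shows that, up to logarithms, $\phi_k$ is spread over at most $1+k^2/N$ empirical eigenfunctions. Weighting the perturbation by a resolvent follows Mas and Ruymgaart (2015) and Jirak and Wahl (2020).

**Lemma 5.** *W.h.p. the following hold.*

*(i) $\hat\lambda_p\ge\lambda_p/2$, and $|\langle g,(\hat K-K)g\rangle|\lesssim\omega_N\langle g,(K+\lambda_p)g\rangle$ for all $g$.*

*(ii) For all integers $1\le h\le k\le p$,*
$$\sum_{j:|j-k|\ge h}\Big(1+\frac{\hat\lambda_j}{\lambda_k}\Big)O_{jk}^2\lesssim1\wedge\frac{\ell^2k^2}{Nh}.$$

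*Proof.* Summing the spacing condition gives, for some $c\in(0,1)$,
$$|\lambda_j-\lambda_k|\ge c(\lambda_j\vee\lambda_k)(1\wedge|j-k|/k).\tag{8}$$
Put
$$\gamma=c\lambda_kh/k,\quad z=\lambda_k+\mathrm i\gamma,\quad H=|K-z|,\quad E=\hat K-K,\quad\omega=\|H^{-1/2}EH^{-1/2}\|.$$
Then $\|H^{-1}K\|\lesssim k/h$. By (8),
$$\mathrm{tr}(H^{-1}K)\lesssim k+\sum_{j\le2k,\,j\ne k}\frac k{|j-k|}+\sum_{j>2k}\frac{\lambda_j}{\lambda_k}\lesssim k\ell.$$
The operator $\hat K$ is distributed as the sample covariance of at least $c'N/\ell$ centred Gaussian curves. Lemma 12(i) and a union bound give $\omega\lesssim\ell k/\sqrt{Nh}$ for all $(h,k)$, w.h.p.

Suppose that $\omega\le1/4$. We have $K-\omega H\preceq\hat K\preceq K+\omega H$, and the maps $x\mapsto x\pm\omega|x-z|$ are increasing. The max–min principle yields
$$|\hat\lambda_j-\lambda_j|\le\omega|\lambda_j-z|\quad\text{for all }j.\tag{9}$$
Taking $h=k=p$, for which $\omega\lesssim\omega_N$ and $H\preceq K+2\lambda_p$, proves (i).

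By (i), the sum in (ii) taken over all $j$ equals $1+\langle\phi_k,\hat K\phi_k\rangle/\lambda_k\le3$. It remains to bound the restricted sum by $O(\omega^2)$ when $\omega\le1/4$.

If $|j-k|\ge h$, then (8) and (9) give $|\hat\lambda_j-\lambda_k|\ge\gamma/2$. Hence $|\hat\lambda_j-z|^2\le5(\hat\lambda_j-\lambda_k)^2$. The vector $q=(\hat K-z)^{-1}E\phi_k$ has coordinates $O_{jk}(\hat\lambda_j-\lambda_k)/(\hat\lambda_j-z)$ in the basis $(\hat\phi_j)$. The sum in (ii) is therefore at most $5\lambda_k^{-1}\|(\hat K+\lambda_k)^{1/2}q\|^2$.

The operator $H^{-1/2}(\hat K-z)H^{-1/2}$ is within $\omega$ of a unitary operator, so
$$\|H^{1/2}q\|\le2\|H^{-1/2}E\phi_k\|\le2\omega\sqrt\gamma.$$
Since $\hat K+\lambda_k\preceq4(\lambda_k/\gamma)H$, the sum is at most $80\omega^2$. ∎

### A.3 Control of the coefficients in the estimated basis

**Lemma 6.** *(i) W.h.p., $\|V^\top V-I\|\lesssim\omega_N$ and $\|M\|\le1+O(\omega_N)$.*

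*(ii) $V\tilde\theta-\theta$ is negligible.*

*(iii) $(\Omega M-M\Omega)\theta'$ is negligible.*

*(iv) If $s>1$, the distance from $\tilde\theta$ to $\prod_{j\le p}[-L_j,L_j]$ is negligible.*

*Proof.* (i) Apply Lemma 5(i) to $g=\sum_{j\le p}x_j\hat\lambda_j^{-1/2}\hat\phi_j$. Here $\langle g,\hat Kg\rangle=|x|^2$, $\langle g,Kg\rangle=\|Vx\|^2$ and $\lambda_p\|g\|^2\le2|x|^2$, which gives the first bound. For the second, take $g=\sum_{k\le p}x_k\lambda_k^{-1/2}\phi_k$ and use $|Mx|^2\le\langle g,\hat Kg\rangle$.

The other parts use a symmetry. Conjugation by a reflection $\phi_k\mapsto\varepsilon_k\phi_k$, with $\varepsilon_k=\pm1$, preserves the law of $\hat K$. It fixes each $\hat\lambda_j$ and replaces $O_{jk}$ by $\varepsilon_kO_{jk}$. Take the signs at random and apply Lemma 12(ii). This gives, w.h.p.,
$$\sum_j\Big(\sum_{k\le p}c_{jk}O_{jk}\Big)^2\lesssim\ell\sum_{j}\sum_{k\le p}c_{jk}^2O_{jk}^2\tag{10}$$
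for each of the three arrays $c_{jk}$ used below. These arrays depend on $\hat K$ only through its eigenvalues, and neither side depends on the choice of eigenbasis.

(ii) We have $\|\theta-\theta'\|^2\lesssim p^{1-2s}$. If $\hat\Pi$ projects on $\hat\phi_1,\dots,\hat\phi_p$, then $\theta'-V\tilde\theta=K^{1/2}(I-\hat\Pi)K^{-1/2}\theta'$. Lemma 5(i) gives $K\preceq2(\hat K+\lambda_p)$. By (10) and Lemma 5(ii) with $h=k$,
$$\|\theta'-V\tilde\theta\|^2\le2\sum_{j>p}(\hat\lambda_j+\lambda_p)\Big(\sum_{k\le p/2}\frac{\theta_kO_{jk}}{\lambda_k^{1/2}}\Big)^2\lesssim\frac{\ell^3}N\sum_{k\le p}k^{1-2s}.$$
The last expression is $O(\ell^4(N^{-1}+p^{1-2s}))$, so (3) applies.

(iii) We have $|\Omega_{jj}-\Omega_{kk}|\lesssim1\wedge|j-k|/k$. Summing Lemma 5(ii) over dyadic $h\le k$ gives
$$\sum_j(\Omega_{jj}-\Omega_{kk})^2M_{jk}^2\lesssim\sum_h\frac{h^2}{k^2}\cdot\frac{\ell^2k^2}{Nh}\lesssim\frac{\ell^2k}N.$$
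Then (10) yields the same bound as in (ii).

(iv) A chi-squared bound gives $M_{kk}^2\le\langle\phi_k,\hat K\phi_k\rangle/\lambda_k\le1+O(\ell N^{-1/2})$ for all $k\le p$, w.h.p. So $(M_{kk}\theta_k')_k$ is at negligible distance from the box. By (10) and Lemma 5(ii) with $h=1$,
$$\sum_j\Big(\sum_{k\ne j}M_{jk}\theta_k'\Big)^2\lesssim\ell^3\sum_kk^{-2s}\Big(1\wedge\frac{k^2}N\Big)\lesssim\ell^4(N^{-1}+N^{-(s-1/2)}).$$
Finally, $s-1/2=sr>r$ when $s>1$. ∎

### A.4 Control of Fisher's discriminant

**Lemma 7.** *W.h.p., $\hat\epsilon/\epsilon=1+O(\omega_N)$. On an extended probability space, there is $G\sim N(0,I_p)$, independent of $\mathcal D_1$, such that $\check\theta-\tilde\theta-\hat\epsilon G$ is negligible.*

*Proof.* Put $\Sigma=V^\top V$ and $\nu=\Sigma^{-1/2}V^\top\theta$. Since $V\Sigma^{-1/2}$ is an isometry, Lemma 6(ii) shows that $\nu-\Sigma^{1/2}\tilde\theta$ and $|\nu|-\Delta$ are negligible. The class means of the curves in $\mathcal D_1$ are independent of $\hat K$. Hence $\tilde\Delta=|V^\top\theta|+O(\omega_N)=\Delta+O(\omega_N)$ w.h.p., which is the first claim.

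Now condition on $\mathcal D_1$ and let $n=n_0+n_1-2$. Write
$$\bar Z_1-\bar Z_0=\Sigma^{1/2}(\nu+\epsilon_0G_1),\qquad\hat\Sigma=\Sigma^{1/2}(I+W)\Sigma^{1/2},$$
where $G_1\sim N(0,I_p)$ is independent of the standard Wishart matrix $n(I+W)$. W.h.p., $\|W\|+\epsilon_0|G_1|\lesssim\omega_N$. Expanding the inverse gives
$$\Sigma^{1/2}\check\theta=\nu+\epsilon_0G_1-W\nu+O(\omega_N^2).$$

For $u=\nu/|\nu|$, conditioning the underlying Gaussian vectors on their components along $u$ gives
$$Wu=(Q/n-1)u+Q^{1/2}n^{-1}(I-uu^\top)G_2.$$
Here $Q$ is chi-squared with $n$ degrees of freedom, $G_2\sim N(0,I_p)$, and $Q,G_1,G_2$ are independent. It follows that $W\nu-\Delta n^{-1/2}G_2$ is negligible.

Set $G=(\epsilon_0G_1-\Delta n^{-1/2}G_2)/\epsilon$. Then $\check\theta-\tilde\theta-\epsilon\Sigma^{-1/2}G$ is negligible. Replacing $\epsilon\Sigma^{-1/2}$ by $\hat\epsilon I$ costs $O(\omega_N^2)$, which is negligible by (3). ∎

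## B Proofs for the lower bound

In this appendix, $\Delta_a,t_a,w_{a,y},\kappa_a$ and $v_a$ refer to the fixed pair $(\pi,\Delta)$ of Theorem 3.

### B.1 Proof of Theorem 3

**Step 1: the priors.** The two groups receive independent priors, so we describe one and drop the index $a$. Let $\lambda_j=c_\lambda j^{-\alpha}$, and use coordinates in the cosine basis. Choose a finitely supported unit vector $u$ with $\Delta|u_j|\le L_j$. Put
$$\epsilon^2=v_a/N,\qquad J=(L/\epsilon)^{1/s},\qquad\text{so that}\quad\epsilon^2J=L^{1/s}v_a^rN^{-r}.$$

Fix an integer $m$ and numbers $T,H>1$. Implied constants may depend on these, and $N$ tends to infinity first. Divide the integers in $[J/T,TJ]$ into consecutive blocks $I_i$ of length $m$, discarding any remainder. For large $N$, the blocks avoid the support of $u$.

Let $\theta_j=\Delta u_j$ outside the blocks. Let $U$ be an orthogonal matrix that acts within each block and fixes all other coordinates. We use two priors, each independent across blocks.

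- **Prior N.** Here $m=1$ and $U=I$. On the blocks, $\theta_j/\epsilon$ has the least favourable distribution for $\rho(L_j/\epsilon)$.
- **Prior L**, used only when $s<1$. The restriction of $U$ to each block is Haar distributed. For $j\in I_i$, we set $\theta_j=\epsilon x_i$, where $x_i=\min_{k\in I_i}L_k/\epsilon$.

Write $U\theta=\Delta u+\zeta$, so that $\zeta$ is supported on the blocks. Let $\xi$ and $\nu$ be further independent vectors supported on the blocks, with independent entries uniform on $[-H\epsilon,H\epsilon]$. A subscript $i$ on $\zeta$, $\xi$ or $\nu$ denotes restriction to $I_i$. There is a number $\omega\asymp N^{-r/2}$ that bounds $|\xi|$, $|\nu|$ and $(\sum_{j\ge J/T}L_j^2)^{1/2}$, and hence also $|\zeta|$.

**Step 2: the distributions.** Coordinates beyond $TJ$ are independent $N(0,\lambda_j)$ variables in both classes. They act only as randomisation and can be averaged out. On the remaining coordinates, put $\Lambda=\mathrm{diag}(\lambda_j)$ and
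$$Q=\exp\big(\Lambda^{1/2}\xi u^\top\Lambda^{-1/2}-\Lambda^{-1/2}u\xi^\top\Lambda^{1/2}\big)\,U,\qquad F=\Lambda^{-1/2}Q\Lambda^{1/2}U^\top.$$
The matrix $Q$ is orthogonal. Define
$$K=Q\Lambda Q^\top,\qquad\mu_y=\Lambda^{1/2}F\nu+yQ\Lambda^{1/2}\theta.$$
The eigenvalues are $\lambda_j$, and the standardised coefficients of the mean difference are $\theta_j$. The squared signal-to-noise ratio is $\Delta^2+|\zeta|^2$. Paths are continuous because $\alpha>1$. Both priors are therefore supported on $\mathcal P'$ for large $N$.

The vector $Z=\Lambda^{-1/2}X$ satisfies
$$Z=F\{\nu+Y(\Delta u+\zeta)+G\},\qquad G\sim N(0,I).\tag{11}$$
Moreover $F=e^{\Xi}B$, where
$$\Xi=\xi u^\top-\Lambda^{-1}u\xi^\top\Lambda,\qquad B=\Lambda^{-1/2}U\Lambda^{1/2}U^\top.$$
The second term of $\Xi$ has norm $O(J^{-\alpha}|\xi|)$, and each block of $B$ is $I+O(1/J)$. Hence, for some $c>0$,
$$\|F-I\|_F+|F\nu|\lesssim\omega+J^{-1/2}\lesssim N^{-c}.\tag{12}$$
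The log-likelihood ratio of the two classes is affine in $Z$, with slope
$$b=e^{-\Xi^\top}B^{-\top}(\Delta u+\zeta)=\Delta u+\zeta+o(\omega).\tag{13}$$
The last equality uses $B^{-\top}u=u$, $\|\Xi\|\lesssim\omega$ and $|\Xi^\top u|\lesssim J^{-\alpha}\omega$.

**Step 3: conclusion.** By Lemma 8, any classifier yields estimators $\hat\zeta^{(a)}$ such that
$$d_E(\hat f)\ge\sum_a\kappa_a|\hat\zeta^{(a)}-\zeta^{(a)}|^2-o(N^{-r}).\tag{14}$$
Lemma 9 bounds the Bayes risk in each block in terms of a Gaussian Bayes risk $\mathfrak b_i$. Under Prior N, $\mathfrak b_i=\rho((j/J)^{-s})$ for $I_i=\{j\}$.

Under Prior L, $\zeta_i/\epsilon$ is uniform on the sphere of radius $x_i\sqrt m$, and we use the geometric argument of Stein (1956). By rotational symmetry, the posterior mean is parallel to the observation. Thus $\mathfrak b_i\ge m\rho_m(x_i)$, where
$$\rho_m(x)=x^2\,\mathbb E\sin^2\angle(\mathbf 1,x\mathbf 1+G),\qquad G\sim N(0,I_m).$$
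This function is continuous. By the law of large numbers, $\rho_m(x)\to x^2/(1+x^2)$ as $m\to\infty$.

Summing over blocks and groups under Prior L gives
$$\liminf_N N^r\,\mathbb E\sum_a\kappa_a|\hat\zeta^{(a)}-\zeta^{(a)}|^2\ge\Gamma\Big\{\int_{1/T}^T\rho_m(x^{-s})\,\mathrm dx-\frac{C_{m,T}}H\Big\}.\tag{15}$$
The same holds under Prior N, with $\rho$ in place of $\rho_m$. Let $H\to\infty$, then $m\to\infty$ under Prior L, and then $T\to\infty$. This proves both bounds for unknown eigenfunctions.

For known eigenfunctions, use Prior N with $\xi=0$ and $v_a^\circ$ in place of $v_a$. Then $Q=I$, so revealing the eigenfunctions gives no information. ∎

### B.2 From classification to estimation

The estimator below uses the first moments of the classifier, a device going back to Chow (1961). We need a form of it that loses nothing in the constant.

**Lemma 8.** *There is a map $f\mapsto\hat\zeta$, free of the unknown parameters, such that $|\hat\zeta_i|^2\le\sum_{j\in I_i}L_j^2$ and*
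$$d_a(f)\ge\kappa_a|\hat\zeta-\zeta|^2-o(\omega^2),$$
*uniformly in $f$ and over the support of the prior.*

*Proof.* Let $\gamma$ be the standard Gaussian law of the coordinates $z$. The exponent in the definition of $d_a$ is $h(z)=b^\top z-c_0$, and $f^\star=\mathbb 1\{h>0\}$. By (11), (13) and Lemma 10, $|b|\to\Delta$ and $c_0\to\Delta t$. Under $\gamma$, the variable $|e^h-1|$ therefore has a uniformly bounded density. This density tends to $2\varphi(t)/\Delta$ as $N\to\infty$ and its argument decreases to zero.

Put $\mathcal I=\int|f-f^\star||e^h-1|\,\mathrm d\gamma$. By (12), $\log(\mathrm dP_{a,0}/\mathrm d\gamma)$ is a quadratic polynomial with $L^2(\gamma)$ norm $O(N^{-c})$. By Lemma 12(iii) and Markov's inequality, it is $o(1)$ outside a set of $\gamma$-measure $O(N^{-4})$. The Cauchy–Schwarz inequality on that set gives
$$d_a(f)\ge\{1-o(1)\}w_{a,0}\mathcal I-O(N^{-2}).\tag{16}$$

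Let $\Pi$ project on $u^\perp$, and define
$$\bar\zeta=\frac\Delta{\varphi(t)}\,\Pi\int zf(z)\,\mathrm d\gamma.$$
Let $\hat\zeta$ be the projection of $\bar\zeta$ on the convex set of vectors supported on the blocks and satisfying the stated bounds. This set contains $\zeta$. Let $x$ have the direction of $\bar\zeta-\zeta$ and length $|\bar\zeta-\zeta|\wedge2\omega$. Then $|\hat\zeta-\zeta|\le|x|$.

If $\mathcal I>\omega$, the claim follows from (16). Otherwise, splitting the integral at $|e^h-1|=\sqrt\omega$ gives $\int|f-f^\star|\,\mathrm d\gamma\lesssim\sqrt\omega$.

Since $\int zf^\star\,\mathrm d\gamma=\varphi(c_0/|b|)\,b/|b|$, equation (13) implies
$$\int(f-f^\star)\,x^\top z\,\mathrm d\gamma\ge\frac{\varphi(t)}\Delta|x|^2-o(\omega^2).$$
We may replace $x$ on the left by its projection $x'$ on $b^\perp$. Indeed, $x^\top b=O(\omega^2)$ and $\int|f-f^\star||b^\top z|\,\mathrm d\gamma=o(1)$.

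The sign of $f-f^\star$ is determined by $h$, while $x'^\top z$ is symmetric and independent of $h$. Maximising pointwise over $|f-f^\star|\le1$ gives
$$\int(f-f^\star)\,x'^\top z\,\mathrm d\gamma-\mathcal I\le\int\big(x'^\top z-|e^h-1|\big)_+\mathrm d\gamma=\Big\{\frac{\varphi(t)}{2\Delta}+o(1)\Big\}|x'|^2.$$
The equality uses the density of $|e^h-1|$ near zero. The last two displays give $\mathcal I\ge\varphi(t)|x|^2/(2\Delta)-o(\omega^2)$, and (16) completes the proof. ∎

### B.3 Control of the Bayes risk in one block

**Lemma 9.** *Let $\mathfrak b_i$ be the Bayes squared error for estimating $\zeta_i/\epsilon$ from $\zeta_i/\epsilon+N(0,I_m)$. Uniformly in $i$, any estimator bounded as in Lemma 8 satisfies*
$$\mathbb E|\hat\zeta_i-\zeta_i|^2\ge\epsilon^2\{\mathfrak b_i-C_{m,T}/H-o(1)\},$$
*where $C_{m,T}$ does not depend on $H$.*

*Proof.* The loss is at most $C_{m,T}\epsilon^2$, so we may change the experiment by a small amount in total variation. Reveal all parameters outside block $i$, including those of the other group. Let $F_0=e^{\Xi_0}B_0$ be the known matrix obtained by setting $\xi_i=0$ and removing the rotation of block $i$. Then
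$$F-F_0=\int_0^1e^{v\Xi}(\Xi-\Xi_0)e^{(1-v)\Xi_0}\,\mathrm dv\;B+e^{\Xi_0}(B-B_0).$$
Here $\Xi-\Xi_0=\xi_iu^\top+o(N^{-1/2})$ in Frobenius norm. The exponentials, $B$ and $F_0$ are all $I+o(1)$ in operator norm.

Under Prior N, $B=B_0$. Under Prior L,
$$\|B-B_0\|_F=O(1/J)=o(N^{-1/2}),$$
which is where $s<1$ is used. In both cases, $\|F_0^{-1}F-I-\xi_iu^\top\|_F=o(N^{-1/2})$.

By (11), the law of $F_0^{-1}Z$ given $Y$ is thus within Kullback–Leibler divergence $o(1/N)$ of the law of
$$Z'=(I+\xi_iu^\top)\{\nu+Y(\Delta u+\zeta)+G\}.$$
By Pinsker's inequality, replacing the whole sample by copies of $Z'$ costs $o(1)$ in total variation.

Outside $I_i$, the coordinates of $Z'$ have a known law, and they determine $W=u^\top Z'=\Delta Y+u^\top G$. Inside the block,
$$Z'_{I_i}=\nu_i+Y\zeta_i+W\xi_i+G_{I_i}.$$
These are $m$ Gaussian regressions on $(1,Y,W)$. Given the design, the least squares estimators $(\tilde\nu,\tilde\zeta,\tilde\xi)$ are sufficient, and their errors are Gaussian and independent of the parameters.

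Let $\upsilon=\pi_{a,0}\pi_{a,1}/\pi_a^2$ be the variance of $Y$ in the group. The residual variance of $Y$ after linear regression on $(1,W)$ is $\upsilon/(1+\upsilon\Delta^2)$. Each coordinate of $\tilde\zeta$ therefore has conditional variance
$$\frac{1+\upsilon\Delta^2}{N\pi_a\upsilon}\{1+o_{\mathrm p}(1)\}=\epsilon^2\{1+o_{\mathrm p}(1)\}.$$
With probability tending to one, the other conditional variances are $O(\epsilon^2)$.

On this event, adding the estimation errors to the uniform vector $(\nu_i,\xi_i)$ changes its law by $O(m/H)$ in total variation, on average over the errors. Up to this amount, $(\tilde\nu,\tilde\xi)$ can be replaced by a vector independent of $(\zeta_i,\tilde\zeta)$. Only $\tilde\zeta$ is then informative. Replacing its variance by $\epsilon^2$ costs a further $o(1)$, and the claim follows.

When $\xi=0$ is known, the regression is on $(1,Y)$ and the variance is $\{v_a^\circ+o_{\mathrm p}(1)\}/N$. The argument is otherwise the same. ∎

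## C Proof of Theorem 4

For Algorithm 1, w.h.p.,
$$R(\hat f)-R(f^\star)=d_E(\hat f)+|\tau^\star|\chi+\tau^\star\{\hat{\mathsf D}-\mathrm D(\hat f)\}+O(\varrho^2).\tag{17}$$
If $\hat\tau\tau^\star>0$, then $\tau^\star\hat{\mathsf D}=|\tau^\star|(\delta-\chi)$, and (17) is (1) with no remainder. Otherwise, (6) gives $|\tau^\star|\lesssim\varrho$. All terms containing $\tau^\star$ in (1) and (17) are then $O(\varrho^2)$. By (4) and (5), the remainder contributes $o(N_2^{-r})$ to the expectation.

**Part 1.** Here $r<1/2$, so the two middle terms of (17) are $O(\ell^2N^{-1/2})=o(N^{-r})$. The upper bound follows from Theorem 2.

For the lower bound, $R(\hat f)-R(f^\star)\ge d_E(\hat f)$ outside an event of probability $o(1)$. The sum in (14) is always $O(N^{-r})$, so removing that event does not affect (15).

**Part 2, upper bound.** Condition on $\mathcal D_1\cup\mathcal D_2$ and standardise the scores. The quantities $\hat{\mathsf D}$ and $\mathrm D(\hat f)$ are disparities at the same cut-offs, under the fitted and the true univariate Gaussian models. The derivatives of this disparity converge as follows:

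- in the mean of cell $(a,y)$, to $b_{a,y}\varphi(z_{a,y})$;
- in the standard deviation of group $a$, to $g_a$;
- in $\mathbb P(Y=1\mid A=a)$, to $h_a$.

Since $N_3/N\to1$, the corresponding estimators are asymptotically normal and independent. Their variances are $1/(N\pi_{a,y})$, $1/(2N\pi_a)$ and $\pi_{a,0}\pi_{a,1}/(N\pi_a^3)$. By the mean value theorem,
$$\sqrt N\{\hat{\mathsf D}-\mathrm D(\hat f)\}/\sigma\Rightarrow N(0,1)$$
uniformly over $\mathcal P$, with bounded second moments on an event holding w.h.p.

We have $|\hat{\mathsf D}|\le\delta-\chi$. Also $\mathrm D(\hat f)=\mathrm D(f^\star)+o(1)$ w.h.p. and $\delta>0$, so for each $P$ only one side of the constraint can fail on this event. The classifier is therefore $\eta$-fair.

As $r>1/2$, the bound (7) is $o(N^{-1/2})$. Hence (17) gives, for $G\sim N(0,1)$,
$$\sqrt N\,\mathcal E_P(\hat f)=|\tau^\star|\sigma\,\mathbb E(q_\eta+G)_++o(1).$$
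Finally, $\mathbb E(q_\eta+G)_+=(1-\eta)q_\eta+\varphi(q_\eta)$.

**Part 2, lower bound.** We adapt the testing argument of Pratt (1961) for confidence intervals. Assume $\tau^\star>0$; the negative case is symmetric and the zero case is trivial.

For large $k$, let $u_a$ be the unit vector along $(\theta_{a,1},\dots,\theta_{a,k})$. Define $P_v$ by the following changes to $P$:

- shift the mean of the first $k$ standardised principal component scores in cell $(a,y)$ by $v\,b_{a,y}\varphi(z_{a,y})u_a/\pi_{a,y}$;
- change their covariance to $I+v\,g_au_au_a^\top/\pi_a$;
- shift the log-odds of $Y$ in group $a$ by $vh_a/\pi_a$.

Only finitely many eigenpairs and coefficients move, and they move continuously. Thus $P_v\in\mathcal P$ for small $v$. This is a smooth parametric family whose Fisher information at zero is $\sigma^2$, by (2).

Uniformly in $f$, we have $\mathrm D_{P_v}(f)=\mathrm D_P(f)+v\dot{\mathrm D}_k(f)+o(v)$, where $\dot{\mathrm D}_k$ is a bounded linear functional on $L^2(P)$. The derivatives listed above show that $\dot{\mathrm D}_k(f^\star)\to\sigma^2$ as $k\to\infty$. Splitting each integral at $|S_a-t_a|=d_E(f)^{1/2}$ gives $\|f-f^\star\|_{L^2(P)}^2\lesssim d_E(f)^{1/2}$.

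Fix $x>0$ and $h>x/\{\tau^\star\dot{\mathrm D}_k(f^\star)\}$, and put $v=h/\sqrt N$. Consider the event
$$\mathcal A=\{R_P(\hat f)-R_P(f^\star)\le x/\sqrt N\}.$$
On $\mathcal A$, equation (1) gives $\tau^\star\{\mathrm D_P(\hat f)-\delta\}\ge d_E(\hat f)-x/\sqrt N$. Hence
$$\mathrm D_{P_v}(\hat f)-\delta\ge\frac{h\dot{\mathrm D}_k(f^\star)-x/\tau^\star-o(1)}{\sqrt N}+\frac{d_E(\hat f)}{\tau^\star}-\frac{Cd_E(\hat f)^{1/4}}{\sqrt N}.$$
The last two terms sum to at least $-C'N^{-2/3}$, so the right side is positive for large $N$. By $\eta$-fairness, $P_v^{\otimes N}(\mathcal A)\le\eta+o(1)$.

Local asymptotic normality and the Neyman–Pearson lemma now give $\limsup_NP^{\otimes N}(\mathcal A)\le\Phi(h\sigma-q_\eta)$. Let $h$ decrease to its lower limit, and then let $k\to\infty$. We obtain
$$\liminf_N\mathbb P\big[\sqrt N\{R(\hat f)-R(f^\star)\}>x\big]\ge\Phi\{q_\eta-x/(\tau^\star\sigma)\}.$$
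Integrating over $x>0$ and applying Fatou's lemma proves the bound. ∎

## D Technical lemmas

**Lemma 10.** *The quantities $\tau^\star$, $w_{a,y}$ and $t_a$ are locally Lipschitz in $(\pi,\Delta,\delta)$ for positive $\pi,\Delta$ and $\delta\ge0$. The weights $w_{a,y}$ are positive, and $\tau^\star\mathrm D(f^\star)=|\tau^\star|\delta$.*

*Proof.* The weights are positive on a bounded open interval of $\tau$ containing zero. On it, $t_1$ has positive derivative and $t_0$ has negative derivative. The disparity is $D(\tau)=D_1(\tau)-D_0(\tau)$, where $D_a=\sum_y|b_{a,y}|\Phi(y\Delta_a-t_a)\in(0,1)$. Thus $D_1$ decreases, $D_0$ increases and $D'<0$.

At the right endpoint, $w_{1,1}\to0$ or $w_{0,0}\to0$. So $D_1\to0$ or $D_0\to1$, and $D$ has a negative limit. Similarly, it has a positive limit at the left endpoint. Hence $\tau^\star$ is $D^{-1}$ evaluated at the projection of $D(0)$ on $[-\delta,\delta]$. The claims follow from this formula and the implicit function theorem. ∎

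**Lemma 11** (Casella and Strawderman, 1981; Donoho et al., 1990). *The rule $\psi_x$ is the posterior mean under a least favourable prior on $[-x,x]$, whose Bayes risk is $\rho(x)$. The function $\rho$ is non-decreasing, and*
$$\rho(x)<x^2/(1+x^2)\le1.25\,\rho(x).$$

The derivative of a posterior mean in this model is the posterior variance, so $\psi_x$ is $x^2$-Lipschitz. The strict inequality can be seen by clipping the linear rule to $[-x,x]$.

**Lemma 12.** *(i)* (Koltchinskii and Lounici, 2017.) *Let $\hat\Sigma$ be the sample covariance of $n$ independent centred Gaussian vectors in a separable Hilbert space, with covariance $\Sigma$. For $x\ge1$, put $\mathsf t=\mathrm{tr}\,\Sigma+x\|\Sigma\|$. With probability at least $1-e^{-x}$,*
$$\|\hat\Sigma-\Sigma\|\lesssim(\|\Sigma\|\mathsf t/n)^{1/2}+\mathsf t/n.$$

*(ii)* (Pinelis, 1994.) *For vectors $v_k$ in a Hilbert space and independent uniform signs $\varepsilon_k$,*
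$$\mathbb P\Big(\Big\|\sum_k\varepsilon_kv_k\Big\|^2>x\sum_k\|v_k\|^2\Big)\le2e^{-x/2}.$$

*(iii)* (Janson, 1997, Chapter 5.) *A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_{L^q}\le(q-1)\|Q\|_{L^2}$ for all $q\ge2$.*
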